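\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Span}{\operatorname{Span}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{The Loss Surface of Multi-Head Attention:\\ A Sharp Threshold at $n/d$ Heads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Attention layers are trained by local search, and extra heads are commonly thought to make training easier. It has not been known how many heads, if any, rule out bad local minima. We answer this question for one softmax self-attention layer with $H$ heads, token dimension $d$ and query--key dimension $p$, trained on $n$ sequences of length $T$ with one prediction per sequence. For almost all inputs, all labels and every smooth convex loss, each local minimum fits every sample as soon as
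$n\le H\big(d-2d/T-O(\sqrt{d+n/p})\big)$.
We complement this with two counterexamples for long sequences, each valid on an open set of inputs. Bad local minima appear at $n=Hd+1$, and no number of heads removes them once $n\ge 2pd^2+3d$. Thus, for long sequences, the largest sample size with no bad local minima is of order $\min\{Hd,pd^2\}$, and it equals $(1-o(1))Hd$ when $H=o(pd)$.
\end{abstract}

\section{Introduction}

Gradient methods train multi-head attention~\cite{vaswani} reliably, although the empirical loss is not convex. A common explanation is that heads act like the neurons of a wide layer, so that adding heads improves the loss surface~\cite{deora}. For ordinary neurons, however, width does not suffice. With essentially any smooth nonlinear activation and more than about $d^2/2$ generic inputs, some labels produce suboptimal local minima at every width~\cite{ding}. This leaves a basic question about attention: \emph{how many heads are needed for every local minimum to be global?}

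Existing guarantees for softmax attention concern a part of the parameter space, a limit, or a particular data model. Gradient descent is known to converge from suitable initializations under separability or conditioning assumptions on the initial features~\cite{deora,wu,song}. With infinitely many heads, conditional convergence results are available for the mean-field gradient flow~\cite{petit,huan}. Convex reformulations have been found after replacing the softmax by another function~\cite{sahiner}. Critical points of the population loss have been classified for some structured distributions, and bad local minima are absent in some of these models~\cite{gabet} and present in others~\cite{makkuva}. To our knowledge, none of these works covers all local minima of a finite multi-head layer with arbitrary labels.

More is known about the existence of a perfect fit. Under linear independence assumptions on the inputs, \cite{mahdavi} shows that $H$ heads can memorize $H(\min\{T,p\}-1)+1$ sequences of length $T<d$. This result does not concern local minima. It is also standard that a critical point is globally optimal if its last-layer features are linearly independent across samples~\cite{nguyen}. For attention this requires $n\le Hd$. The difficulty lies at the parameters where the features are dependent, and such parameters exist for every $H$.

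We establish the following.

\begin{itemize}
\item For almost all inputs, every local minimum is global when $n$ is slightly smaller than $Hd$. The labels are arbitrary, there is no regularizer, and the query and key matrices are trained as separate factors of any dimension $p\le d$.
\item The count $Hd$ is sharp for long sequences. With $n=Hd+1$ samples, an open set of datasets has a local minimum that is hardly better than the zero predictor, although a single head fits the data almost perfectly.
\item Adding heads stops helping at $H\asymp pd$. For long sequences and $n\ge 2pd^2+3d$, an open set of inputs has bad local minima for every $H\ge2$.
\item Under the conditions of the first result, the layer can interpolate all labels, and suboptimal critical points with full-rank query and key matrices are strict saddles.
\end{itemize}

Our proofs use several known techniques. In their study of convex neurons on subspace data, Liang, Sun, Li and Srikant~\cite{liang} add up the directions supplied by each neuron until they outnumber the samples, and then use a linear dependence to cancel the change in the outputs. We count in the same way. We also use their treatment of inactive units and their way of certifying a local minimum through convexity of the loss (see also~\cite{ding}). Extra optimality conditions are obtained from output-preserving perturbations in~\cite{laurent,kawaguchi}, and generic coranks are bounded by dimension counting in~\cite{boumal}. Our main technical step is Lemma~\ref{lem:key}. It shows that a softmax head supplies nearly $d$ directions at \emph{every} stationary choice of its weights, including weights that are adapted to the data.

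Section~\ref{sec:prelim} defines the model and Section~\ref{sec:main} states the main results. Section~\ref{sec:disc} examines the conditions, and Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\textbf{Network models.} An input is a matrix $X=(x_1,\dots,x_T)\in\R^{d\times T}$ of $T$ tokens. The prediction is read at the last token $q=x_T$, which we call the query. For $W\in\R^{d\times d}$, let
\[
z(X;W)=X\,\mathrm{softmax}(X^\top Wq)\in\R^d .
\]
Head $h$ has key and query matrices $K_h,Q_h\in\R^{p\times d}$ and a matrix $V_h\in\R^{k\times d}$, which stands for the product of its value, output and readout matrices. The layer computes
\[
f(X;\theta)=\sum_{h=1}^H V_h\,z(X;W_h)\in\R^k,\qquad W_h=K_h^\top Q_h,
\]
where $\theta=(K_h,Q_h,V_h)_{h=1}^H$. The usual factor $1/\sqrt p$ is absorbed in $K_h$.

\textbf{Data distribution.} The dataset has inputs $X_1,\dots,X_n$ and labels $y_1,\dots,y_n$. We write $x_{it}$ for the tokens of $X_i$, $q_i=x_{iT}$ for its query, and $z_i(W)=z(X_i;W)$. ``Almost all inputs'' refers to Lebesgue measure on $\R^{ndT}$.

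\textbf{Loss and error.} Sample $i$ has a loss function $\ell_i:\R^k\to\R$ that depends on its label. The \textbf{empirical loss} is
\[
\hat L_n(\theta)=\frac1n\sum_{i=1}^n \ell_i\big(f(X_i;\theta)\big).
\]
A local minimum, strict or not, is \textbf{bad} if it is not a global minimum. The \textbf{quadratic loss} is $\ell_i(f)=\frac12\|f-y_i\|^2$. Given $d,T,H,p,k$, we call a sample size $n$ \textbf{benign} if, for almost all inputs and all labels, the quadratic loss has no bad local minimum.

\section{Main Results}\label{sec:main}

\subsection{Conditions}

We make one assumption on each of the loss, the data and the architecture.

\begin{assumption}[Loss function]\label{as:loss}
Each $\ell_i$ is convex and continuously differentiable.
\end{assumption}

The quadratic, smooth hinge and cross-entropy losses all qualify. The assumption is unaffected by a shift of the argument of $\ell_i$. Hence a residual connection, or any parallel network with its own parameters, may be added to the output.

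\begin{assumption}[Data distribution]\label{as:data}
The sequence length satisfies $T\ge3$, and $(X_1,\dots,X_n)$ has a joint density.
\end{assumption}

The tokens need not be independent, and the labels may be chosen after seeing the inputs. Any fixed inputs have a density once arbitrarily small Gaussian noise is added.

\begin{assumption}[Network architecture]\label{as:arch}
We have $1\le p\le d$, and the integer $u=\big\lceil 7\sqrt{d+n/p}\,\big\rceil$ satisfies
\[
2u+2\le d\qquad\text{and}\qquad n\le H\Big(d-\frac{2d}{T}-u\Big).
\]
\end{assumption}

If $d,T\to\infty$ and $H=o(pd)$, this allows $n=(1-o(1))Hd$. For example, with $d=4096$, $H=32$, $p=128$ and $T=2048$, it holds for all $n\le115{,}000$, while $Hd=131{,}072$.

\subsection{Main Results}

\begin{theorem}[Sufficiency]\label{thm:upper}
Under Assumptions~\ref{as:data} and~\ref{as:arch}, the following statements hold with probability one.
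\begin{itemize}
\item[(i)] For all losses satisfying Assumption~\ref{as:loss} and every local minimum $\theta^*$ of $\hat L_n$, the output $f(X_i;\theta^*)$ minimizes $\ell_i$ for every $i$. In particular, $\theta^*$ is a global minimum.
\item[(ii)] For all $y_1,\dots,y_n\in\R^k$, some $\theta$ satisfies $f(X_i;\theta)=y_i$ for every $i$.
\end{itemize}
\end{theorem}

\textbf{Remark:} (i) For the quadratic loss, local minima exist and all have zero loss. For a smooth hinge loss, they all have zero training error. The cross-entropy with hard labels has no minimizer, so it has no local minimum.
(ii) The layer has $Hd(k+2p)$ parameters, and by Sard's theorem at least $nk$ are needed to interpolate all labels. Let $d,T,H\to\infty$ with $H=o(pd)$. Then the number of heads in the theorem is within a factor $3+o(1)$ of the number needed for interpolation when $p\le k$, and within a factor $1+o(1)$ when $p=o(k)$.
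(iii) In the numerical example above, the memorization bound of~\cite{mahdavi} is $4065$ samples. That bound holds under weaker conditions on the inputs, which allow all samples to share one context.

The proof starts from the $n\times Hd$ matrix $Z$ of head outputs. At a bad local minimum, $Z$ has a kernel of dimension greater than $Hd-n$. Moving the matrices $V_h$ along this kernel leads to other local minima, so the gradients in $K_h$ and $Q_h$ must remain zero. We show that this confines the motion of each head to at most $2d/T+u$ dimensions, which is too few. The same argument gives negative curvature.

\begin{proposition}\label{prop:saddle}
Under Assumptions~\ref{as:data} and~\ref{as:arch}, the following holds with probability one for all convex, twice continuously differentiable losses. Let $\theta$ be a critical point that is not a global minimum, and suppose that every $K_h$ and $Q_h$ has rank $p$. Then $\nabla^2\hat L_n(\theta)$ has a negative eigenvalue. If $p=d$ and the matrices $W_h$ are trained directly, no rank condition is needed.
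\end{proposition}

With scalar outputs and $p=d$, a layer with $n/d$ heads has on the order of $nd$ parameters for only $n$ equations. One might hope that far fewer heads would do. The next theorem rules this out.

\begin{theorem}[Necessity]\label{thm:lower}
Let $d,H\ge2$, $1\le p\le d$, $k\ge1$, $T\ge24(d+H)$ and $n\ge Hd+1$. Consider the quadratic loss, and let $\hat L_n(0)$ be the loss of the zero predictor. For every $\varepsilon>0$ there is a nonempty open set of datasets on which $\hat L_n(0)>0$ and
\begin{itemize}
\item[(i)] some local minimum has loss at least $(1-\varepsilon)\hat L_n(0)$;
\item[(ii)] some parameter with only one nonzero head has loss at most $\varepsilon\hat L_n(0)$.
\end{itemize}
\end{theorem}

\textbf{Remark:} The set is open in the inputs and labels jointly. Small perturbations of the data therefore do not remove these local minima.

\section{Discussions}\label{sec:disc}

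We now examine the roles of the head dimension, the data distribution and the parameterization of the values.

\subsection{Head Dimension}

The condition $2u+2\le d$ forces $n=O(pd^2)$, however large $H$ is. A restriction of this order is necessary.

\begin{proposition}\label{prop:saturation}
Let $d\ge2$, $1\le p\le d$, $k\ge1$, $T\ge12d$ and $n\ge2pd^2+3d$. For all inputs in some nonempty open set, there are labels such that the quadratic loss has a bad local minimum for every $H\ge2$.
\end{proposition}

Together with the two theorems, this determines the range of benign sample sizes.

\begin{corollary}\label{cor:phase}
Let $d\to\infty$ with $H\ge2$, $1\le p\le d$ and $T\ge24(d+H)$. Then Table~\ref{tab:phase} holds for every output dimension $k$.
\end{corollary}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
\textbf{Number of heads} & \textbf{Benign} & \textbf{Not benign}\\
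\midrule
$H=o(pd)$ & $n\le(1-o(1))Hd$ & $n>Hd$\\
any $H$ & $n\le\min\{Hd/2,\ pd^2/1000\}$ & $n>\min\{Hd,\ 2pd^2+3d\}$\\
\bottomrule
\end{tabular}
\caption{Benign sample sizes for long sequences and large $d$.}\label{tab:phase}
\end{table}

\subsection{Data Distribution}

The exceptional null set in Theorem~\ref{thm:upper} cannot be dropped. Special inputs produce bad local minima with few samples and arbitrarily many heads.

\begin{proposition}\label{prop:special}
Let $d\ge2$, $1\le p\le d$, $k\ge1$ and $T\ge12d$. There is a dataset of $2d$ samples on which the quadratic loss has a bad local minimum for every $H\ge2$.
\end{proposition}

\subsection{Value and Output Matrices}

In practice $V_h$ is also trained as a product. For scalar outputs this does not change the conclusion.

\begin{proposition}\label{prop:value}
Let $V_h=O_h\tilde V_h$, where $O_h\in\R^{k\times p'}$ and $\tilde V_h\in\R^{p'\times d}$ are both trained and $p'\ge1$. Then Theorem~\ref{thm:upper}(i) holds at every local minimum at which each $O_h$ is zero or has rank $k$. In particular, it holds at every local minimum when $k=1$.
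\end{proposition}

\subsection{Open Problem: Other Inputs and Deeper Models}

Our counterexamples use long sequences and occupy a set of positive measure. They do not show that $n/d$ heads are needed for scalar outputs when the sequences are short or the inputs are typical Gaussian samples. Theorem~\ref{thm:upper}, in turn, uses the freedom to perturb each sample separately. It does not cover predictions at all positions of a sequence, tokens constrained to a sphere, or tokens produced by trainable lower layers. We do not know the threshold in these settings.

\section{Conclusions}\label{sec:concl}

We determined how many heads remove the bad local minima of a softmax attention layer on generic long sequences. Each head accounts for about $d$ samples, whatever its dimension $p$, until the sample size reaches the order of $pd^2$. These results concern the loss surface at finite parameters. Turning them into convergence rates would also require control of the size of the iterates.

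\begin{thebibliography}{99}\small

\bibitem{vaswani} A. Vaswani, N. Shazeer, N. Parmar, J. Uszkoreit, L. Jones, A. Gomez, {\L}. Kaiser and I. Polosukhin. Attention is all you need. \emph{NeurIPS}, 2017.

\bibitem{deora} P. Deora, R. Ghaderi, H. Taheri and C. Thrampoulidis. On the optimization and generalization of multi-head attention. \emph{TMLR}, 2024.

\bibitem{ding} T. Ding, D. Li and R. Sun. Sub-optimal local minima exist for neural networks with almost all non-linear activations. arXiv:1911.01413, 2019.

\bibitem{wu} Y. Wu, F. Liu, G. Chrysos and V. Cevher. On the convergence of encoder-only shallow transformers. \emph{NeurIPS}, 2023.

\bibitem{song} B. Song, B. Han, S. Zhang, J. Ding and M. Hong. Unraveling the gradient descent dynamics of transformers. \emph{NeurIPS}, 2024.

\bibitem{petit} R. Petit, C. Poon and G. Peyr\'e. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775, 2026.

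\bibitem{huan} C. Huan and H. Yuan. A mean-field analysis of multi-head self-attention under cross-entropy training. arXiv:2606.10469, 2026.

\bibitem{sahiner} A. Sahiner, T. Ergen, B. Ozturkler, J. Pauly, M. Mardani and M. Pilanci. Unraveling attention via convex duality: Analysis and interpretations of vision transformers. \emph{ICML}, 2022.

\bibitem{gabet} S. Gabet, E. Boursier and C. Boyer. Softmax attention on Gaussian mixtures: Linear when it can, selective when it must. arXiv:2610.11798, 2026.

\bibitem{makkuva} A. V. Makkuva, M. Bondaschi, C. Ekbote, A. Girish, A. Nagle, H. Kim and M. Gastpar. Local to global: Learning dynamics and effect of initialization for transformers. arXiv:2406.03072, 2024.

\bibitem{mahdavi} S. Mahdavi, R. Liao and C. Thrampoulidis. Memorization capacity of multi-head attention in transformers. \emph{ICLR}, 2024.

\bibitem{nguyen} Q. Nguyen and M. Hein. The loss surface of deep and wide neural networks. \emph{ICML}, 2017.

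\bibitem{liang} S. Liang, R. Sun, Y. Li and R. Srikant. Understanding the loss surface of neural networks for binary classification. \emph{ICML}, 2018.

\bibitem{laurent} T. Laurent and J. von Brecht. Deep linear networks with arbitrary loss: All local minima are global. \emph{ICML}, 2018.

\bibitem{kawaguchi} K. Kawaguchi, J. Huang and L. P. Kaelbling. Every local minimum value is the global minimum value of induced model in nonconvex machine learning. \emph{Neural Computation}, 2019.

\bibitem{boumal} N. Boumal, V. Voroninski and A. S. Bandeira. The non-convex Burer--Monteiro approach works on smooth semidefinite programs. \emph{NeurIPS}, 2016.

\end{thebibliography}

\appendix

\section{Additional Results in Section~\ref{sec:main}}

\subsection{Notation}

We work with $L=n\hat L_n$. A dot denotes a directional derivative, and $e_1,e_2,\dots$ are standard basis vectors.

Let $D_i\in\R^{d\times(T-1)}$ have columns $\delta_{it}=x_{it}-q_i$ for $t<T$. The pairs $(q_i,D_i)$ are linear coordinates on the inputs. For $a\in\R^{T-1}$, put
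\[
\pi(a)_t=\frac{\exp(a_t)}{1+\sum_s\exp(a_s)},\qquad \Gamma(a)=\diag(\pi(a))-\pi(a)\pi(a)^\top .
\]
The matrix $\Gamma(a)$ is the Jacobian of $\pi$. It is positive definite, because the entries of $\pi(a)$ are positive and sum to less than one. Subtracting the last logit gives $z_i(W)=q_i+D_i\pi(D_i^\top Wq_i)$. Hence, when $W$ varies,
\[
\dot z_i=C_i(W)\dot Wq_i,\qquad\text{where}\quad C_i(W)=D_i\,\Gamma(D_i^\top Wq_i)\,D_i^\top .
\]
For $r\in\R^n$ and $v\in\R^d$, the gradient of $W\mapsto\sum_ir_iv^\top z_i(W)$ is therefore
\[
B_{r,W}(v)=\sum_{i=1}^nr_i\,C_i(W)\,v\,q_i^\top .
\]

We call $(r,W,Q,\kappa)$ a \textbf{stationary tuple} if $r\in\R^n$ and $\kappa\in\R^d$ are nonzero, $Q\in\R^{p\times d}$ has rank $p$, the row space of $Q$ contains that of $W$, and
\begin{equation}\label{eq:first}
\sum_{i=1}^nr_iz_i(W)=0 .
\end{equation}
The \textbf{null space} of the tuple is
\[
\cN=\big\{v\in\R^d:\ B_{r,W}(v)Q^\top=0,\ \ \kappa^\top B_{r,W}(v)=0\big\}.
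\]
Finally, $Z\in\R^{n\times Hd}$ is the matrix whose $i$-th row is $(z_i(W_1)^\top,\dots,z_i(W_H)^\top)$.

\subsection{Proof of Lemma~\ref{lem:nec}}

\begin{lemma}[Necessary condition]\label{lem:nec}
Let $\theta$ be a local minimum at which $\nabla\ell_i(f(X_i;\theta))\ne0$ for some $i$. Then there are a vector $r$ and stationary tuples $(r,W_h,Q_h',\kappa_h)$, $h\in[H]$, whose null spaces satisfy
\begin{equation}\label{eq:kernel}
\ker Z\subseteq\cN_1\times\dots\times\cN_H .
\end{equation}
\end{lemma}

\begin{proof}
Choose an output coordinate $c$ for which the vector $r$ with entries $r_i=e_c^\top\nabla\ell_i(f(X_i;\theta))$ is nonzero. Stationarity in the $c$-th row of $V_h$ gives \eqref{eq:first} for each $W_h$.

Take $(v_1,\dots,v_H)\in\ker Z$, and obtain $\theta_\tau$ from $\theta$ by replacing each $V_h$ with $V_h+\tau e_cv_h^\top$. This changes no output on the dataset. A point that is close enough to a local minimum and has the same loss is also a local minimum. So $\theta_\tau$ is a local minimum for small $|\tau|$.

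Regard $L$ as a function of the matrices $W_h$ and $V_h$, and let $G_h$ be its gradient in $W_h$ at $\theta$. At $\theta_\tau$ this gradient is $G_h+\tau B_h$, where $B_h=B_{r,W_h}(v_h)$. Stationarity in $Q_h$ and $K_h$ gives
\begin{equation}\label{eq:line}
K_h(G_h+\tau B_h)=0,\qquad (G_h+\tau B_h)Q_h^\top=0
\end{equation}
for all small $|\tau|$. Thus $K_hB_h=0$ and $B_hQ_h^\top=0$. If $K_h$ and $Q_h$ both have rank $p$, we take $Q_h'=Q_h$ and let $\kappa_h^\top$ be a row of $K_h$.

Suppose instead that $\alpha^\top Q_h=0$ for some $\alpha\ne0$. Replacing $K_h$ with $K_h+\alpha b^\top$ leaves $W_h$ unchanged. For all small $b\in\R^d$ and $\tau$ we again have a local minimum, so $(K_h+\alpha b^\top)(G_h+\tau B_h)=0$. This forces $B_h=0$. If $K_h$ is rank deficient, perturbing $Q_h$ gives the same conclusion. In either case we may take any $\kappa_h\ne0$ and any $Q'_h$ of rank $p$ whose row space contains that of $W_h$. None of these choices depends on $(v_1,\dots,v_H)$.
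\end{proof}

\subsection{Proof of Lemmas~\ref{lem:count} and~\ref{lem:generic}}

The weights in Lemma~\ref{lem:nec} depend on the inputs. We handle this by treating the weights as unknowns and counting equations.

\begin{lemma}[Dimension count]\label{lem:count}
Let $\mathcal P$ be a smooth manifold of dimension $m$. Let $\Psi(x,\phi)$ be a smooth vector-valued map on an open subset of $\R^N\times\mathcal P$. For almost all $x$, every solution $\phi$ of $\Psi(x,\phi)=0$ satisfies $\operatorname{rank}\partial_x\Psi(x,\phi)\le m$.
\end{lemma}

\begin{proof}
At a solution where the rank exceeds $m$, some $m+1$ components of $\Psi$ have independent differentials. Near that point, their common zero set is a manifold of dimension $N-1$. Countably many such manifolds cover all these solutions, and each projects onto a null set in $\R^N$.
\end{proof}

We apply the lemma with $x=(q_i,D_i)_{i\le n}$, and we bound the rank from below by varying only the $D_i$. Index sets and dimensions take finitely many values, so we treat each value separately. When an unknown is a subspace, we use countably many charts on which it has a smooth orthonormal basis. The union of the resulting null sets is null.

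For $I\subseteq[n]$, $U\in\R^{d\times u}$ and $G\in\R^{j\times d}$, define
\[
\rho(I,U,G)=\dim\Span\big\{(U^\top\delta_{it})\otimes(Gq_i):\ i\in I,\ t<T\big\}.
\]

\begin{lemma}[Generic inputs]\label{lem:generic}
For almost all inputs, the following statements hold for all choices of the objects that appear in them.
\begin{itemize}
\item[(a)] Any $d$ or fewer queries are linearly independent, and so are any $d$ or fewer of the vectors $\delta_{it}$. If $I_0,I_1$ are disjoint and $T|I_1|+|I_0|\le d$, then the tokens of the samples in $I_1$, together with the means $z_i(0)$ for $i\in I_0$, are linearly independent.

\item[(b)] Let $W$ have rank at most $m$, where $1\le m\le d$. Let $M=\sum_{i\in J}c_iC_i(W)$ with all $c_i\ne0$. If $D_i^\top v\ne0$ for some $i\in J$ and $v\in\ker M$, then
\[
\dim\ker M\le\min\Big\{\sqrt{2|J|T},\ \ m+\sqrt{2|J|+4md}\Big\}.
\]

\item[(c)] Let $U\in\R^{d\times u}$ have rank $u$, and let $G\in\R^{j\times d}$ with $1\le j\le u$. Suppose that every nonzero $\alpha\in\R^j$ satisfies $\alpha^\top Gq_i\ne0$ for at least $\mu$ indices $i\in I$. Then
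\[
\rho(I,U,G)\ge\min\{uj/2,\ \mu(T-1)-4d\}.
\]

\item[(d)] Let $U\in\R^{d\times u}$, $A\in\R^{d\times m}$ and $P\in\R^{m\times d}$ with $m\le d$, and let $G$ consist of the first $j$ rows of $P$. If $r_i\ne0$ for all $i\in I$ and $\sum_{i\in I}r_i\,(C_i(AP)U)\otimes(Gq_i)=0$, then
\[
(d-u-1)\,\rho(I,U,G)\le|I|+2md+ud .
\]

\item[(e)] Let $I_1,I_2$ be disjoint, and let $\kappa\ne0$ satisfy $D_i^\top\kappa\ne0$ for $i\in I_2$. Let $\cU\subseteq\kappa^\perp$ be a subspace of dimension $w$ with $D_i^\top\cU=0$ for $i\in I_1$ and $\kappa^\top C_i(0)\,\cU=0$ for $i\in I_2$. Then
\[
w\big((T-1)|I_1|+|I_2|\big)<w(d-w)+d .
\]
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{(a)} Each family of vectors is the image of the inputs under a surjective linear map. Linearly dependent families of at most $d$ vectors form a null set. We assume (a) from now on.

\textbf{(b)} Write $M=D\Lambda D^\top$. Here $D$ concatenates the matrices $D_i$ for $i\in J$, and $\Lambda$ is block diagonal with blocks $c_i\Gamma(a_i)$, where $a_i=D_i^\top Wq_i$. The matrix $\Lambda$ is symmetric and invertible. If $D$ had at most $d$ columns, it would be injective by (a), and $Mv=0$ would imply $D^\top v=0$. So $D$ has more than $d$ columns, and its rank is $d$.

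We choose the unknowns in two ways.
\begin{itemize}
\item Treat all $c_i$ and $a_i$ as free unknowns. There are $m_0=|J|T$ of them. Put $E=\{0\}$.
\item Write $W=AP$ with $A\in\R^{d\times m}$ of full column rank. Treat the $c_i$, $A$ and $P$ as unknowns, with $a_i=D_i^\top APq_i$. There are $m_0=|J|+2md$ of them. Let $E$ be the range of $A$.
\end{itemize}
In both cases, $\Lambda$ is unchanged when the columns of $D$ move in directions orthogonal to $E$.

Let $w=\dim(\ker M\cap E^\perp)$, so that $\dim\ker M\le\dim E+w$. As a further unknown, take a $w$-dimensional subspace of $E^\perp$ with orthonormal basis $U$. The total number of unknowns is $m_0+w(d-\dim E-w)$. The map $\Psi=D\Lambda D^\top U$ vanishes when $U$ spans $\ker M\cap E^\perp$.

The matrix $F=\Lambda D^\top U$ has full column rank, so it has a left inverse $F^+$. For $Y\in\R^{d\times w}$ with columns in $E^\perp$, the direction $\dot D=YF^+$ gives
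\[
\dot\Psi=Y+D\Lambda(F^+)^\top Y^\top U,\qquad U^\top\dot\Psi=U^\top Y+Y^\top U .
\]
If $U^\top Y=0$, then $\dot\Psi=Y$. These derivatives form a space of dimension $w(d-\dim E-w)$ that is annihilated by $U^\top$. If instead $Y=US$, then $U^\top\dot\Psi=S+S^\top$, which ranges over all symmetric matrices. So the derivative of $\Psi$ has rank at least
\[
w(d-\dim E-w)+w(w+1)/2 .
\]
Lemma~\ref{lem:count} gives $w\le\sqrt{2m_0}$. The two choices of unknowns give the two bounds.

\textbf{(c)} Write $g_i=Gq_i$. Let $\mathcal S$ be the span that defines $\rho$, and suppose $\rho<uj/2$. For $i\in I$, put
\[
\mathcal S_i=\{a\in\R^u:\ a\otimes g_i\in\mathcal S\},
\]
and call $i$ thin if $\dim\mathcal S_i\le u/2$. If $j$ indices that are not thin had independent vectors $g_i$, the direct sum of their spaces $\mathcal S_i\otimes g_i$ would have dimension above $uj/2$. This is impossible. So some $\alpha\ne0$ is orthogonal to $g_i$ for every index that is not thin. By hypothesis, at least $\mu$ indices are thin.

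Choose a set $\cB$ of $\rho$ pairs $(i,t)$ whose tensors form a basis of $\mathcal S$. Let $\mathcal R$ be the set of pairs $(i,t)\notin\cB$ with $i$ thin. Then $|\mathcal R|\ge\mu(T-1)-\rho$. On the open set where the tensors indexed by $\cB$ are independent, let $\Pi$ be the orthogonal projector onto the complement of their span. The smooth map
\[
\Psi=\Big(\Pi\big[(U^\top\delta_{it})\otimes g_i\big]\Big)_{(i,t)\in\mathcal R}
\]
vanishes at the given point. Its unknowns $U$ and $G$ have $(u+j)d\le2ud$ entries. The projector $\Pi$ does not depend on the vectors $\delta_{it}$ with $(i,t)\in\mathcal R$. So the derivative in these vectors is block diagonal, with blocks of rank $u-\dim\mathcal S_i\ge u/2$. Lemma~\ref{lem:count} gives $|\mathcal R|\le4d$, as required.

\textbf{(d)} Let $\Psi$ be the sum in the statement. Its unknowns $(r_i)_{i\in I},A,P,U$ have $|I|+2md+ud$ entries. Fix $i\in I$ and $t<T$, and write $\Gamma_i=\Gamma(D_i^\top APq_i)$. Let $b$ be orthogonal to $APq_i$ and to the columns of $U$. The direction $\dot D_i=b\,e_t^\top\Gamma_i^{-1}$ changes neither $\Gamma_i$ nor $D_i^\top U$. Hence
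\[
\dot\Psi=r_i\,b\otimes(U^\top\delta_{it})\otimes(Gq_i).
\]
The vector $b$ ranges over a space of dimension at least $d-u-1$. Let $(i,t)$ range over $\rho$ pairs for which the tensors $(U^\top\delta_{it})\otimes(Gq_i)$ are independent. The corresponding spaces of derivatives form a direct sum. So the rank is at least $(d-u-1)\rho$, and Lemma~\ref{lem:count} applies.

\textbf{(e)} Normalize $\kappa$ and let $U$ be an orthonormal basis of $\cU$. The pair $(\kappa,\cU)$ ranges over a manifold of dimension $(d-1)+w(d-1-w)$, which is less than $w(d-w)+d$. Let $\Psi$ consist of the blocks $U^\top D_i$ for $i\in I_1$ and $U^\top D_i\Gamma(0)D_i^\top\kappa$ for $i\in I_2$.

A block of the first kind has a derivative of rank $w(T-1)$ in $D_i$. For a block of the second kind, put $\beta=\Gamma(0)D_i^\top\kappa\ne0$. For $a\in\R^w$, the direction $\dot D_i=Ua\beta^\top$ leaves $D_i^\top\kappa$ fixed and changes the block by $\|\beta\|^2a$. So its derivative has rank $w$. Different blocks involve different samples, so the ranks add. Lemma~\ref{lem:count} completes the proof.
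\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}

\begin{lemma}[Null spaces are small]\label{lem:key}
Let $T\ge3$, $1\le p\le d$, $u=\lceil7\sqrt{d+n/p}\,\rceil$ and $2u+2\le d$. For almost all inputs, the null space of every stationary tuple has dimension at most $2d/T+u$.
\end{lemma}

\begin{proof}
Fix inputs that satisfy Lemma~\ref{lem:generic}, and a stationary tuple $(r,W,Q,\kappa)$ with null space $\cN$. We may assume $\dim\cN\ge u$. Split the support of $r$ into
\[
I_1=\{i:\ r_i\ne0,\ Qq_i\ne0\},\qquad I_0=\{i:\ r_i\ne0,\ Qq_i=0\}.
\]
We prove two claims. The second implies the lemma, since $\sqrt d+1\le u$.

\medskip
\textbf{Claim 1:} $D_i^\top\cN=0$ for every $i\in I_1$.

\textbf{Claim 2:} $\dim\cN<2d/T+\sqrt d+1$.

\medskip
\textbf{(a) Proof of Claim 1.} Suppose the claim is false. Then some $U\in\R^{d\times u}$ of rank $u$ has its columns in $\cN$ and satisfies $D_i^\top U\ne0$ for some $i\in I_1$. Put
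\[
I=\{i:\ r_i\ne0,\ D_i^\top U\ne0\},\qquad m=\dim\Span\{Qq_i:i\in I\},\qquad \bar d=d+n/p .
\]
We have $1\le m\le p\le d\le\bar d$ and $u^2\ge49\bar d$. If $|I|\ge d$, the queries in $I$ span $\R^d$, so $m=p$ and $|I|\le n\le m\bar d$. If $|I|<d$, the same bound is immediate. Thus
\begin{equation}\label{eq:I}
|I|\le m\bar d .
\end{equation}

Let $O\in\R^{p\times m}$ be an orthonormal basis of $\Span\{Qq_i:i\in I\}$. Write $W=A_0Q$, and set $A=A_0O$ and $P=O^\top Q$. For $i\in I$ we have $APq_i=Wq_i$, and hence $C_i(AP)=C_i(W)$. The vectors $Pq_i$, $i\in I$, span $\R^m$. For $i\notin I$ we have $r_iC_i(W)U=0$. So the condition $B_{r,W}(v)Q^\top=0$, applied to the columns $v$ of $U$, gives
\begin{equation}\label{eq:tensor}
\sum_{i\in I}r_i\,\big(C_i(AP)U\big)\otimes(Pq_i)=0 .
\end{equation}

Take any nonzero $\alpha\in\R^m$. The numbers $c_i=r_i\alpha^\top Pq_i$, $i\in I$, have a nonempty support $J$. By \eqref{eq:tensor}, the kernel of $\sum_{i\in J}c_iC_i(AP)$ contains the columns of $U$. Also $D_i^\top U\ne0$ for $i\in J$. The first bound in Lemma~\ref{lem:generic}(b) gives $|J|T\ge u^2/2$. Since $T\ge3$,
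\begin{equation}\label{eq:support}
|J|(T-1)\ge u^2/3 .
\end{equation}
The second bound, together with \eqref{eq:I}, gives
\[
7\sqrt{\bar d}\le u\le m+\sqrt{6m\bar d}\le(1+\sqrt6)\sqrt{m\bar d}.
\]
Since $7>2(1+\sqrt6)$, it follows that $m\ge5$.

Let $G$ consist of the first $j=\min\{m,u\}$ rows of $P$, and write $\rho=\rho(I,U,G)$. Inequality \eqref{eq:support} holds for every $\alpha\ne0$, so Lemma~\ref{lem:generic}(c) gives
\begin{equation}\label{eq:rholow}
\rho\ge\min\{um/2,\ u^2/2,\ u^2/3-4d\}\ge\min\{um/2,\ 12\bar d\}.
\end{equation}
On the other hand, $d-u-1\ge d/2$. By \eqref{eq:I}, \eqref{eq:tensor} and Lemma~\ref{lem:generic}(d),
\begin{equation}\label{eq:rhoup}
\rho\le 2m\bar d/d+4m+2u .
\end{equation}
Since $m\le d$ and $2u\le d$, the right side of \eqref{eq:rhoup} is at most $7\bar d$. Moreover, $d\le\bar d\le u^2/49\le ud/98$. This gives $\bar d/d\le u/98$ and $u\ge98$. Using $m\ge5$, the right side of \eqref{eq:rhoup} is also at most
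\[
\Big(\frac1{49}+\frac2{49}+\frac25\Big)um<\frac{um}{2}.
\]
These two bounds contradict \eqref{eq:rholow}.

\medskip
\textbf{(b) Proof of Claim 2.} The queries in $I_0$ lie in the proper subspace $\ker Q$. By Lemma~\ref{lem:generic}(a), there are fewer than $d$ of them and they are independent. They also satisfy $Wq_i=0$, so $z_i(W)=z_i(0)$ and $C_i(W)=C_i(0)$ for $i\in I_0$. For $v\in\cN$, Claim 1 gives
\[
0=\kappa^\top B_{r,W}(v)=\sum_{i\in I_0}r_i\,\big(\kappa^\top C_i(0)v\big)\,q_i^\top .
\]
Therefore $\kappa^\top C_i(0)\,\cN=0$ for all $i\in I_0$.

Softmax weights are positive. So \eqref{eq:first} is a nontrivial linear relation among the tokens of the samples in $I_1$ and the means of the samples in $I_0$. By Lemma~\ref{lem:generic}(a), $T|I_1|+|I_0|>d$.

Let $I_2=\{i\in I_0:D_i^\top\kappa\ne0\}$. Fewer than $d$ of the vectors $\delta_{it}$ are orthogonal to $\kappa$, so $|I_0\setminus I_2|<d/(T-1)$. Hence
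\[
(T-1)|I_1|+|I_2|\ \ge\ \frac{T-1}{T}\big(T|I_1|+|I_2|\big)\ \ge\ \frac{T-1}{T}\Big(d-\frac d{T-1}\Big)=d-\frac{2d}{T}.
\]
Apply Lemma~\ref{lem:generic}(e) to $\cU=\cN\cap\kappa^\perp$. Its dimension $w$ satisfies $w(w-2d/T)<d$, and so $w<2d/T+\sqrt d$. Since $\dim\cN\le w+1$, the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
Fix inputs that satisfy Lemma~\ref{lem:key}. This event has probability one and does not involve the losses. Both parts follow from one claim.

\medskip
\textbf{Claim:} No stationary tuples $(r,W_h,Q'_h,\kappa_h)$, $h\in[H]$, satisfy \eqref{eq:kernel}.

\medskip
Indeed, \eqref{eq:first} gives $r^\top Z=0$, so $Z$ has rank at most $n-1$. If \eqref{eq:kernel} held, Lemma~\ref{lem:key} would give
\[
Hd-n+1\le\dim\ker Z\le H(2d/T+u),
\]
which contradicts Assumption~\ref{as:arch}.

\textbf{Proof of (i).} By the claim and Lemma~\ref{lem:nec}, every local minimum has $\nabla\ell_i(f(X_i;\theta^*))=0$ for all $i$. Each $\ell_i$ is convex, so $f(X_i;\theta^*)$ minimizes it.

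\textbf{Proof of (ii).} The set of $(K_h,Q_h)_{h\le H}$ on which $Z$ attains its largest rank is open. So it contains a point where all $K_h$ and $Q_h$ have rank $p$. It suffices to show that $Z$ has rank $n$ there, since the matrices $V_h$ can then be found by solving a linear system.

Suppose that $r^\top Z=0$ with $r\ne0$, and let $\xi=(v_1,\dots,v_H)\in\ker Z$. Along any smooth curve through the point, $Z(\tau)$ has locally constant rank. So there is a smooth $\xi(\tau)$ with $\xi(0)=\xi$ and $Z(\tau)\xi(\tau)=0$. Differentiating at $\tau=0$ and multiplying by $r^\top$ gives $r^\top\dot Z\xi=0$. Curves that move a single $Q_h$ or $K_h$ yield
\[
K_hB_{r,W_h}(v_h)=0,\qquad B_{r,W_h}(v_h)Q_h^\top=0 .
\]
Thus \eqref{eq:kernel} holds with $Q_h'=Q_h$ and $\kappa_h^\top$ a row of $K_h$. This contradicts the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:saddle}}

\begin{proof}
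Suppose that the Hessian is positive semidefinite. Since $\theta$ is not a global minimum, some $\nabla\ell_i(f(X_i;\theta))$ is nonzero. Define $r$ and the line $\theta_\tau$ as in the proof of Lemma~\ref{lem:nec}. Equation \eqref{eq:first} holds because $\theta$ is a critical point.

The loss is constant on this line, so the Hessian quadratic form vanishes on its direction. By semidefiniteness, that direction lies in the kernel of the Hessian. Hence the derivative of $\nabla L(\theta_\tau)$ at $\tau=0$ is zero. Up to transposition, the left sides of \eqref{eq:line} are blocks of this gradient. So $K_hB_h=0$ and $B_hQ_h^\top=0$. This gives \eqref{eq:kernel} and contradicts the claim in Section~\ref{app:upper}.

If $W_h$ is trained directly, the same argument gives $B_h=0$. We then take $Q'_h$ to be the identity and $\kappa_h$ to be any nonzero vector.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

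\begin{proof}
We give each head its own distant cluster of tokens. The cluster centers pin down the matrices $V_h$. The shape of the clusters then pins down the matrices $W_h$.

\medskip
\textbf{(a) Queries and residuals.} Let $H'=\lfloor H/2\rfloor$ and $m=\lceil(d-1)/H'\rceil\le3d/H+1$. Put $q^{(1)}=e_1$ and $q^{(a)}=e_1+e_a$ for $2\le a\le d$. These vectors form a basis of $\R^d$.

Index $2dH'\le n$ of the samples by triples $i=(a,b,s)\in[d]\times[H']\times\{\pm1\}$, and set $q_i=q^{(a)}$ and $r_i=s$. For the other samples, set $q_i=e_1$ and $r_i=0$. Then $r\ne0$, $\sum_ir_i=0$, and $e_1^\top q_i=1$ for all $i$.

\medskip
\textbf{(b) Cluster centers.} Choose distinct unit vectors $\kappa_0,\dots,\kappa_H$ and unit vectors $v_h\perp\kappa_h$. By continuity, there are $\eta,\gamma>0$ such that
\begin{equation}\label{eq:gap}
w^\top z\ge\gamma+\max\{0,w^\top z'\}
\end{equation}
whenever $w$ and $z$ are within $\eta$ of some $\kappa_h$ and $z'$ is within $\eta$ of a different $\kappa_{h'}$.

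Since $n-1\ge Hd$, some $E\in\R^{n\times Hd}$ has full column rank and satisfies $r^\top E=0$. The matrix
\[
\bar Z=\mathbf 1(\kappa_1^\top,\dots,\kappa_H^\top)+\tau E
\]
satisfies $r^\top\bar Z=0$. It has full column rank for all but finitely many $\tau$, because its Gram determinant is a nonzero polynomial in $\tau$. Write its $i$-th row as $(\bar z_{i1}^\top,\dots,\bar z_{iH}^\top)$. Fix a small $\tau$ for which $\bar Z$ has full column rank and $\|\bar z_{ih}-\kappa_h\|\le\eta$ for all $i,h$. Also put $\bar z_{i0}=\kappa_0+\eta r_iv_0$.

\medskip
\textbf{(c) Tokens and labels.} For $h\in[H]$, take a basis of $v_h^\perp$ that consists of $(\ln2)\kappa_h$ and $d-2$ vectors orthogonal to $\kappa_h$. Cover it by nonempty subsets $\cB_{h1},\dots,\cB_{hH'}$ of size at most $m$.

Let $R$ be large. Cluster $h$ of sample $i$ consists of tokens $R\bar z_{ih}+o$. If $r_i=0$, it has the single offset $o=0$. If $i=(a,b,s)$, it has the following offsets.
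\begin{itemize}
\item The offset $0$ is repeated $4m+1$ times.
\item For $\beta\in\cB_{hb}$, each offset $o=s(v_h\pm\beta)$ is repeated $2\exp(-\kappa_h^\top o)\in\{1,2,4\}$ times.
\end{itemize}
A cluster has at most $8m+2$ tokens. Sample $i$ contains its $H$ clusters, the token $R\bar z_{i0}$, and its query in the last position. This uses at most $H(8m+2)+2\le24(d+H)$ positions. We fill the rest with copies of the query. The labels are
\[
y_i=\Big(R\sum_{h=1}^Hv_h^\top\bar z_{ih}-R^{3/2}r_i\Big)e_1\in\R^k .
\]

\medskip
\textbf{(d) Attention within a cluster.} Write $W_h=\kappa_he_1^\top+\Omega_h$ with $\|\Omega_h\|_F\le\eta/2$. Then $W_hq_i=\kappa_h+\Omega_hq_i$ is within $\eta$ of $\kappa_h$. By \eqref{eq:gap}, the tokens outside cluster $h$ receive total weight $O(\exp(-\gamma R))$. Hence, uniformly in $\Omega_h$,
\begin{equation}\label{eq:z}
z_i(W_h)=R\bar z_{ih}+\zeta_{ih}(\Omega_h)+O\big(R\exp(-\gamma R)\big).
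\end{equation}
Here $\zeta_{ih}$ is the softmax average of the offsets in the cluster. It is bounded and does not depend on $R$.

Let $o$ be a random vector whose law gives relative weight $4m+1$ to $0$ and relative weight $2$ to each point $v_h\pm\beta$, $\beta\in\cB_{hb}$. Define
\[
\psi_{hb}(\omega)=\frac{\mathbb E[(v_h^\top o)\exp(\omega^\top o)]}{\mathbb E[\exp(\omega^\top o)]}.
\]
The multiplicities in (c) cancel the contribution of $\kappa_h$ to the logits of the offsets. So for $i=(a,b,s)$ we have $v_h^\top\zeta_{ih}(\Omega)=s\,\psi_{hb}(s\,\Omega q^{(a)})$. Therefore
\[
g_h(\Omega):=\sum_ir_iv_h^\top\zeta_{ih}(\Omega)=\sum_{a,b}\Big[\psi_{hb}(\Omega q^{(a)})+\psi_{hb}(-\Omega q^{(a)})\Big].
\]
Put $\lambda=\mathbb P(o\ne0)\in(0,1/2)$ and $\tilde o=o-\lambda v_h$, which has mean zero. The Hessian of $\psi_{hb}$ at $0$ is the third central moment
\[
\mathbb E\big[(v_h^\top\tilde o)\,\tilde o\,\tilde o^\top\big]
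=\lambda(1-\lambda)\Big[(1-2\lambda)v_hv_h^\top+\frac1{|\cB_{hb}|}\sum_{\beta\in\cB_{hb}}\beta\beta^\top\Big].
\]
The sum of these matrices over $b$ is positive definite. Since the $q^{(a)}$ form a basis, the even function $g_h$ has a positive definite Hessian at $0$. Fix $\eta_1\in(0,\eta/2]$ such that $0$ is the unique minimizer of each $g_h$ on $\{\|\Omega\|_F\le\eta_1\}$.

\medskip
\textbf{(e) A barrier.} Write $V_h=e_1v_h^\top+R^{-1/4}\Xi_h$. Let $\cK$ be the compact set of $(W_h,V_h)_{h\le H}$ with $\|\Omega_h\|_F\le\eta_1$ and $\|\Xi_h\|_F\le1$ for all $h$. Its center is the point $\Omega=0$, $\Xi=0$. By \eqref{eq:z}, uniformly on $\cK$,
\[
f(X_i;\theta)-y_i=R^{3/2}r_ie_1+R^{3/4}\sum_h\Xi_h\bar z_{ih}+e_1\sum_hv_h^\top\zeta_{ih}(\Omega_h)+O(R^{-1/4}).
\]
Square and sum over $i$. The product of the first two terms vanishes because $r^\top\bar Z=0$. We obtain
\[
L=\frac{R^3}{2}\|r\|^2+R^{3/2}\Big[\sum_hg_h(\Omega_h)+\frac12\sum_i\Big\|\sum_h\Xi_h\bar z_{ih}\Big\|^2+O(R^{-1/4})\Big].
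\]
The main term in the brackets does not depend on $R$. Since $\bar Z$ has full column rank, it is minimized only at the center. Also $L(0)=(1+o(1))R^3\|r\|^2/2$.

Now consider a single head with $W=\kappa_0e_1^\top$ and $V=-R^{1/2}\eta^{-1}e_1v_0^\top$. By \eqref{eq:gap}, it attends to the token $R\bar z_{i0}$ and outputs $-R^{3/2}r_ie_1+o(1)$. Its loss is $O(R^2)$.

Thus, for a large fixed $R$, three strict inequalities hold:
\begin{itemize}
\item the loss at the center of $\cK$ is less than the minimum on the boundary of $\cK$;
\item the minimum on $\cK$ exceeds $(1-\varepsilon)L(0)$;
\item the loss of the single head is less than $\varepsilon L(0)$.
\end{itemize}
By continuity and compactness, they persist on an open neighborhood of the dataset.

For any dataset in this neighborhood, minimize $L$ over the points of $\cK$ at which every $W_h$ has rank at most $p$. This set is compact. It contains the center, where each $W_h$ has rank one. So the minimizer lies in the interior of $\cK$. Factor each of its matrices as $W_h=K_h^\top Q_h$. All nearby parameters have products of rank at most $p$ and lie in $\cK$. The resulting $\theta$ is therefore a local minimum.
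\end{proof}

\section{Additional Results in Section~\ref{sec:disc}}

\subsection{Proof of Propositions~\ref{prop:saturation} and~\ref{prop:special}}

\begin{proof}
Let $v=e_d$. If $p<d$, let $W^*=(\ln2)\sum_{a\le p}e_ae_a^\top$ and let $\cM$ be the manifold of matrices of rank $p$. If $p=d$, let $W^*=0$ and $\cM=\R^{d\times d}$. In both cases $\dim\cM\le2pd$, and every matrix of rank at most $p$ near $W^*$ lies in $\cM$. Fix a smooth local parameterization $\varphi$ of $\cM$ with $\varphi(0)=W^*$.

\medskip
\textbf{Claim:} Let $g(W)=\sum_ir_iz_i(W)$ for some $r\in\R^n$. Suppose that $g\circ\varphi$ and its derivative vanish at $0$, and that $v^\top g\circ\varphi$ has a positive definite Hessian there. Then the labels $y_i=(v^\top z_i(W^*)-r_i)e_1$ give a bad local minimum for every $H\ge2$.

\medskip
\textbf{(a) Proof of the claim.} Near $0$ we have $v^\top g(\varphi(x))\ge c\|x\|^2$ and $\|g(\varphi(x))\|\le C\|x\|^2$ for some $c,C>0$. Hence $v'^\top g(W)\ge0$ for all $v'$ near $v/H$ and all $W\in\cM$ near $W^*$.

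Let $\theta^*$ have $W_h=W^*$ and $V_h=e_1v^\top/H$ for all $h$. Its residuals are $r_ie_1$. By convexity of the quadratic loss and $g(W^*)=0$, every $\theta$ near $\theta^*$ satisfies
\[
L(\theta)-L(\theta^*)\ge\sum_ir_ie_1^\top\big(f(X_i;\theta)-f(X_i;\theta^*)\big)=\sum_h(V_h^\top e_1)^\top g(W_h)\ge0 .
\]
So $\theta^*$ is a local minimum.

Next choose $W'\in\cM$ with $v^\top g(W')>0$. Set $(W_1,V_1)=(W^*,e_1v^\top)$ and $(W_2,V_2)=(W',-\tau e_1v^\top)$, and let the other heads be zero. The loss is $L(\theta^*)-\tau v^\top g(W')+O(\tau^2)$. So $\theta^*$ is not a global minimum.

\medskip
\textbf{(b) Proof of Proposition~\ref{prop:special}.} Give relative weight $8(d-1)$ to the vector $-v$, and relative weight $2$ to each vector $2v\pm e_b$ with $b<d$. Index the samples by $i=(a,s)\in[d]\times\{\pm1\}$, and set $q_i=e_a$ and $r_i=s$. For each vector $o$ above, with weight $\omega(o)$, sample $i$ contains the token $e_a+so$ exactly
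\[
\omega(o)\exp(-s\,o^\top W^*e_a)
\]
times. Since $v^\top W^*=0$, this number is $8(d-1)$ for $o=-v$, and it is $1$, $2$ or $4$ otherwise. The total is at most $12(d-1)+1<T$ and does not depend on $s$. Fill the remaining positions, including the last, with $e_a$.

At $W^*$, the attention distribution of sample $(a,s)$ is the law of $e_a+so_a$. Here $o_a$ is a random vector with the weights above and an additional atom at $0$, and its law does not depend on $s$. It has mean zero. The matrix $\mathbb E[(v^\top o_a)o_ao_a^\top]$ is a positive multiple of
\[
24(d-1)vv^\top+8\sum_{b<d}e_be_b^\top\succ0 .
\]
Put $\chi_a(w)=\mathbb E[o_a\exp(w^\top o_a)]/\mathbb E[\exp(w^\top o_a)]$. Then
\[
g(W^*+\Omega)=\sum_{a=1}^d\big[\chi_a(\Omega e_a)+\chi_a(-\Omega e_a)\big].
\]
This function is even in $\Omega$ and vanishes at $0$. The Hessian of $v^\top g$ at $W^*$ is the positive definite form
\[
\Omega\mapsto2\sum_a(\Omega e_a)^\top\,\mathbb E\big[(v^\top o_a)o_ao_a^\top\big]\,(\Omega e_a).
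\]
Since the derivative of $g$ vanishes at $W^*$, these properties carry over to $g\circ\varphi$. The claim applies.

\medskip
\textbf{(c) Proof of Proposition~\ref{prop:saturation}.} For an input $X$, let $J(X)$ list the value and the derivative of $x\mapsto z(X;\varphi(x))$ at $0$. Let $\mathcal S$ be the span of $J(X)$ over all $X\in\R^{d\times T}$. Its dimension is at most $d+2pd^2$.

To the $2d$ samples in (b), add $\dim\mathcal S$ samples whose vectors $J(X)$ form a basis of $\mathcal S$. Then add arbitrary samples until there are $n$. Give all new samples $r_i=0$, so that $\sum_ir_iJ(X_i)=0$.

Now perturb all inputs slightly. The sum $\sum_ir_iJ(X_i)$ is small and still lies in $\mathcal S$, and the basis remains a basis. So a small change of $r$ on the basis samples makes the sum zero again. This means that $g\circ\varphi$ and its derivative vanish at $0$. The Hessian of $v^\top g\circ\varphi$ at $0$ is continuous in the inputs and in $r$, so it remains positive definite. The claim therefore applies on an open set of inputs.
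\end{proof}

\subsection{Proof of Corollary~\ref{cor:phase}}

\begin{proof}
The right column follows from Theorem~\ref{thm:lower} and Proposition~\ref{prop:saturation}. For the left column, note that $2d/T<1$. If $H=o(pd)$ and $n\le Hd$, then $u\le7\sqrt{d+Hd/p}+1=o(d)$. If $n\le pd^2/1000$, then $u\le7\sqrt d+7d/\sqrt{1000}+1\le d/4$ for large $d$. In both cases Assumption~\ref{as:arch} holds in the stated range, and Theorem~\ref{thm:upper} applies.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:value}}

\begin{proof}
If every $O_h$ has rank $k$, the linear maps $\tilde V_h\mapsto O_h\tilde V_h$ are surjective and hence open. The point is then a local minimum of the original model, and Theorem~\ref{thm:upper} applies.

Otherwise some $O_h$ is zero. Suppose that some $\nabla\ell_i(f(X_i;\theta))$ is nonzero, and define $r\ne0$ as in the proof of Lemma~\ref{lem:nec}. Small changes of $\tilde V_h$, $K_h$ and $Q_h$ do not affect the outputs, so they lead to other local minima. Stationarity in $O_h$ gives
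\[
\tilde V\sum_ir_iz_i(K^\top Q)=0\qquad\text{for all }(\tilde V,K,Q)\text{ near }(\tilde V_h,K_h,Q_h).
\]
Hence $\sum_ir_iz_i(K^\top Q)=0$ on an open set of pairs $(K,Q)$. Choose a pair in this set with both matrices of rank $p$, and let $\kappa^\top$ be a row of $K$. Differentiating in $K$ and $Q$ shows that the stationary tuple $(r,K^\top Q,Q,\kappa)$ has null space $\R^d$. Assumption~\ref{as:arch} implies $2d/T+u<d$, so this contradicts Lemma~\ref{lem:key}.
\end{proof}

\end{document}
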